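\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Incentivized Exploration for Multi-Armed Bandits\\ under Arbitrary Reward Drift of Either Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal pays myopic players to explore in a multi-armed bandit, and the payments distort the rewards that the players report. Existing guarantees require this drift to be a non-decreasing Lipschitz function of the payment. We remove both conditions. On a bounded rating scale, the drift may be negative, discontinuous, and chosen anew in each round by an adaptive adversary. With $K$ arms and $T$ rounds, one algorithm keeps the sum of regret and compensation at $O(\sqrt{KT}\log^4T)$, and at $O(\log T)$ on every fixed instance with a unique best arm. The first rate is optimal up to the logarithmic factor, and the second is optimal in $T$, even without drift. The algorithm pays more than is needed to persuade the players, and sometimes pays for the arm they already prefer. We prove that overpayment is necessary: with the customary minimal payments, every algorithm has linear regret under some fixed Lipschitz drift.
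\end{abstract}

\section{Introduction}

In many applications of the multi-armed bandit (MAB) problem, the party that wants to learn does not pull the arms. An online marketplace (the principal) wants to find its best product, while each customer (a player) buys the product with the best average rating. The principal can buy exploration with discounts \cite{frazier,wang}. But a discount also changes the review that the customer writes. The review enters the public rating, and the rating sets the price of all later exploration.

Liu, Wang, Shen, Liu and Chen \cite{liu} introduced a model of this loop, in which a payment $x$ shifts the report by an unknown amount $f_t(x)$. They obtained logarithmic regret and compensation when $f_t$ is non-decreasing and Lipschitz. Monotonicity ensures that the best arm is never made to look worse, and the Lipschitz condition makes the bias vanish together with the payments. They asked what happens for other drift functions, and whether an algorithm can use the drift to lower its compensation.

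A platform cannot count on either condition. Even a token gift may change a review noticeably. The change need not be upward, either: Byers, Mitzenmacher and Zervas \cite{byers} report that Yelp ratings decline after Groupon deals. Downward drift is especially harmful because it sustains itself. An arm with a low rating needs a payment, and the payment keeps its rating low.

In this paper we show that neither condition is needed. For an arbitrary, adaptively chosen sequence of bounded drift functions, regret and compensation can both be held to $O(\sqrt{KT}\log^4T)$, and to $O(\log T)$ on each fixed instance (Theorem~\ref{thm:main}). Up to logarithmic factors, this is the minimax rate of a principal who pulls the arms herself and sees honest rewards.

What has to change is the payment rule. Earlier algorithms pay exactly the difference between the top rating and the rating of the desired arm. Without drift this loses nothing \cite[Fact 1]{wang}. With drift of either sign it can force linear regret, however the arms are selected (Theorem~\ref{thm:lower}). Our principal fixes one payment and then draws the arm at random, with the top-rated arm among the candidates. She also uses the drift to steer the ratings. If a payment raises ratings, it can lift a trailing arm. If it lowers them, it can bring the leading arm down. A suitable randomization makes progress in both cases without knowing which one holds.

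\subsection{Related Work}

Exploration by payments was proposed in \cite{frazier}. Wang and Huang \cite{wang} treated players who follow empirical means, and proved logarithmic upper and lower bounds on compensation. Reward drift was added in \cite{liu}, and extended to non-stationary rewards in \cite{nonstat} and to metric spaces of arms in \cite{lipschitz}. These three papers use non-decreasing Lipschitz drift and minimal payments, and their bounds grow with the Lipschitz constant.

Bounds for corrupted bandits \cite{lykouris,gupta} grow with the total corruption, which here can be linear in $T$. Closer to our setting are bandits with an adversarial shift common to all arms \cite{greenewald,krishnamurthy,kim,zierahn}. From that work we take the idea that randomizing the arm cancels the shift. This lets the principal estimate the gaps privately. It does not solve our problem, because the players keep following the distorted public averages. Our main task is to control those averages.

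We also use several classical devices: arm elimination \cite{evendar}, optimistic initial values \cite{sutton}, the cancellation of an unknown term by balancing weights as in Blackwell approachability \cite{blackwell}, and recursions of the CUSUM and Shiryaev--Roberts type \cite{page,roberts}.

\section{Model, Notation, and Algorithm}

There are $K\ge2$ arms and a known horizon $T\ge K$. Arm $i$ yields i.i.d.\ rewards with unknown mean $\mu_i$. Arm $1$ has the largest mean, $\Delta_i=\mu_1-\mu_i$, and $\Delta=\min_{i\ne1}\Delta_i\ge0$. At the start of round $t$, arm $i$ has been pulled $n_i(t)$ times. Its public \emph{rating} $m_i(t)$ is the average of its reports, or $0$ if there are none. The \emph{leader} $G_t$ is an arm with the highest rating, and $M(t)$ is that rating. We omit $t$ when it is clear. Algorithm~\ref{alg:protocol} gives the order of events.

\begin{algorithm}[ht]
\caption{Incentivized MAB under Arbitrary Drift}\label{alg:protocol}
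\For{$t=1,\dots,T$}{
An adversary who knows all earlier rounds picks a hidden function $f_t:[0,\infty)\to\mathbb R$\;
The principal picks, possibly at random, an arm $I_t$ and a payment $x_t\ge M-m_{I_t}$\;
The player pulls $I_t$, obtains a reward $r_t$, and reports only $y_t=r_t+f_t(x_t)$\;
The report is averaged into $m_{I_t}$\;
}
\end{algorithm}

The constraint on $x_t$ says that $I_t$ maximizes rating plus payment. A policy uses \emph{minimal payments} if it always meets the constraint with equality. As in \cite{liu}, the drift is additive and depends on the round and the payment. Our only assumption on it is the following.

\begin{assumption}\label{ass}
For every $t$, $f_t(0)=0$, and the report lies in $[0,1]$ for every arm and payment.
\end{assumption}

The interval $[0,1]$ is a normalization. If rewards lie in $[0,1]$ and $|f_t|\le B$, a change of units gives Assumption~\ref{ass}, and our worst-case bound is multiplied by $1+2B$. The regret and the compensation are
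\[
R(T)=\sum_{t=1}^T\Delta_{I_t},\qquad C(T)=\sum_{t=1}^Tx_t .
\]
In particular, all overpayments count toward $C(T)$.

\section{Regret and Compensation Analysis}

We first show that minimal payments fail, and then present a policy that succeeds. All constants in $O(\cdot)$ are absolute.

\subsection{Minimal-payment policies}

\begin{theorem}\label{thm:lower}
Let $K=2$, $l>0$ and $l\ne1$. There is $c_l>0$ such that, for every policy with minimal payments, some instance with deterministic rewards and a fixed $l$-Lipschitz drift satisfying Assumption~\ref{ass} has
\[
\E R(T)\ge c_l\,T^{\min\{l,1\}} .
\]
For $l>1$, the worst case of $\E[R(T)+C(T)]$ is linear in $T$ even if the policy knows the drift function.
\end{theorem}

\begin{proof}
The first round is unpaid. Let $A$ be an arm that is pulled first with probability at least $1/2$, and condition on this event. Give $A$ the reward $1/2$. It keeps the rating $1/2$ as long as it leads, since it is then unpaid. Call the other arm $A'$.

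Let $l>1$ and $D=1/(2l)$. In the first instance, $A'$ has reward $1-D$ and $f(x)=-\min\{lx,1/2\}$. In the second, $A'$ has reward $1/2-D$ and $f=0$. In both, every pull of $A'$ costs at least $D$ and returns $1/2-D$. The histories therefore have the same law. The best arms differ, so the two conditional expected regrets add up to at least $T\min\{D,1/2-D\}$. In the first instance alone, each round costs either $1/2-D$ in regret or at least $D$ in compensation. This proves the last claim.

Let $l<1$ and $\beta=l^2(1-l)T^{l-1}/4$. In the first instance, $A'$ has reward $1/2+\beta$ and $f(x)=-l\min\{x,1/2\}$. In the second, it has reward $1/2-\beta$ and $f(x)=-(l\min\{x,1/2\}-2\beta)^+$. The reports of $A'$ agree for payments in $[2\beta/l,1/2]$. In the first instance, the rating difference $D_n$ after $n$ pulls of $A'$ satisfies $D_0=1/2$ and $nD_n=(n-1+l)D_{n-1}-\beta$. Since $1-(1-l)/j\ge(1-1/j)^{1-l}$, for $1\le n\le T$ we get
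\[
D_n+\frac{\beta}{1-l}=\Big(\frac12+\frac{\beta}{1-l}\Big)\prod_{j=1}^n\frac{j-1+l}{j}\ge\frac l2\,T^{l-1}.
\]
Thus $2\beta/l\le D_n\le1/2$ throughout. The histories again have the same law, and the two conditional expected regrets add up to $\beta T$.
\end{proof}

\subsection{Equal-pay policy}

Paying the same amount for a random arm reveals the gaps, but it also moves the general level of the ratings. If the level sinks, discarded arms return to the top, and they must be pulled again to bring them down. If the level rises far above $\mu_1$, bad arms will be pulled many times once the payments end.

The policy handles this in epochs with two phases. A short \emph{comparison phase} measures the gaps. During it, discarded arms near the top are sampled in proportion to their counts, so that their ratings follow the level. A long \emph{growth phase} then brings the counts of the remaining candidates up to a doubled target, without letting the level sink much. The next comparison phase can thus be longer and still increase every count by only a small fraction. Occasional unpaid pulls test whether the level is well above $\mu_1$. If it is, the ratings are optimistic and the players can be left to explore on their own.

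\paragraph{Parameters.} Let $L=C_0\log T$ for a sufficiently large absolute constant $C_0$, and set
\[
N=L\sqrt{T/K},\qquad \lambda=N/100,\qquad \eps_k=2^{-k}L^{-3},\qquad N_k=N/\eps_k .
\]
Within epoch $k$ we write
\[
\eps=\eps_k,\qquad s=L\eps,\qquad \rho=L^2\eps,\qquad \Gamma=64L^3\eps .
\]
The policy keeps a set of \emph{active} arms and an upper estimate $g_i$ of each gap. An arm is \emph{light} if it is active and $n_i<2N_k$. For the arm pulled in round $t$, put
\[
\gamma_t=\frac1{n_{I_t}(t)+1},\qquad \delta_t=\gamma_t\,\big(y_t-m_{I_t}(t)\big).
\]
Thus $\delta_t$ is the change in its rating. To \emph{stop} means to pay nothing in all remaining rounds.

\paragraph{Paid rounds.} Every round of an epoch has a \emph{pool} $S$, which contains all active arms. In a comparison phase it also contains the arms with $m_j\ge M-8\rho$. In a growth phase it also contains the arms that have had $m_j\ge M-4\rho$ at the start of every round of the phase, including the current one. So the pool only shrinks during a growth phase.

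The procedure \textsc{Draw}$(U,V)$ fixes the payment $x_t=M-\min_{j\in S}m_j$ and sets
\[
Z=U(n_G+1)+V\sum_{j\in S}(n_j+1),\qquad \tau_t=V/Z .
\]
For each $j\in S$, with probability $V(n_j+1)/Z$ it pulls $j$; this is a \emph{joint step} on $j$. With the remaining probability $U(n_G+1)/Z$ it pulls the leader; this is a \emph{press}. The payment is $x_t$ in all cases. In rounds without \textsc{Draw} we set $\tau_t=0$.

\paragraph{Unpaid rounds.} Unpaid pulls of the leader are of two kinds, \emph{probes} and \emph{holds}. Let $q_j$ be the total number of these on arm $j$ so far, $\nu_j$ their average report, and $d_j=\sqrt{L/q_j}$. The procedure \textsc{Check} acts as follows.
\begin{itemize}
\item If $q_G\ge1$ and $M>\nu_G+d_G+g_G+2s$, it stops.
\item Otherwise, if $q_G=0$ or $M>\nu_G-d_G+3\Gamma$, it uses the round for a probe.
\item Otherwise it does nothing.
\end{itemize}

Algorithm~\ref{alg:main} is the full policy. In each round, $G$ and lightness refer to the start of that round.

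\begin{algorithm}[ht]
\caption{Equal-Pay Exploration}\label{alg:main}
\emph{Warm-up:} until all $n_i\ge N_0$, pay $1$ for a uniformly random arm. Stop if, after $t$ rounds, the leader is ahead of every other arm by at least $\sqrt{KL/t}$\;
Make all arms active and set $\hat\Delta_i=M-m_i$\;
\For{$k=0,1,\dots$ as long as $N\eps_k\ge L^2$}{
 For each active $i$, set $g_i=\max\{\eps,2\hat\Delta_i\}$, and deactivate $i$ if $g_i>\eps$\;
 \While(\tcp*[f]{comparison phase}){the sum $\tau$ of $\tau_t$ over this phase is below $1/L$}{
  \textsc{Check}; if it did nothing, \textsc{Draw}$(0,1)$\;
 }
 For active $i$, let $Y_i$ be the sum of $\gamma_ty_t$ over the joint steps on $i$ in that phase\;
 For active $i$, set $\hat\Delta_i=\max_{j\text{ active}}(Y_j-Y_i)/\tau$\;
 Fix an active arm $a$; set $U=1$, and $V_j=1$, $z_j=0$ for all $j$\;
 \While(\tcp*[f]{growth phase}){some arm is light}{
  \textsc{Check}; if it made a probe, go to the next iteration\;
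  If $G$ is light and $z_G<\eps$, make a hold; otherwise \textsc{Draw}$(U,V_G)$\;
  After a joint step on $a$: $U\leftarrow1+U\exp(-\lambda(\delta_t+2\rho\gamma_t))$\;
  After a press: $V_G\leftarrow1+V_G\exp(\lambda(\delta_t+\rho\gamma_t))$\;
  After a hold or a press, if $G$ is light: $z_G\leftarrow\max\{0,z_G+\delta_t\}$\;
 }
}
Stop\;
\end{algorithm}

The weight $U$ grows when joint steps lower the level, which makes presses more likely. The weight $V_j$ grows when presses fail to lower arm $j$, which makes joint steps more likely. The next lemma states what this achieves. It is proved in the supplementary material.

\begin{lemma}\label{lem:main}
With probability $1-O(1/T)$, all of the following hold.
\begin{enumerate}
\item[(i)] After $uK$ rounds of the warm-up, where $u\ge L$, all arms $i,j$ satisfy $0.9u\le n_i\le1.1u$ and $|(m_i-m_j)-(\mu_i-\mu_j)|\le\sqrt{L/u}/50$.
\item[(ii)] At all times in epoch $k$, up to the moment of stopping, arm $1$ is active, $n_1\ge N_k$, every active arm has $m_i\ge M-s$, and $M\le\mu_1+7\Gamma$.
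\item[(iii)] At the same times, every arm has $\Delta_j\le g_j$, $n_j=O(N_k)$ and $n_j\Delta_j=O(NL^3)$. If $q_j\ge1$, then $|\nu_j-\mu_j|\le d_j$.
\item[(iv)] At the end of each completed epoch, every arm with $g_j\ge\Gamma$ has $m_j\le M-4\rho$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
For every instance and every adversary satisfying Assumption~\ref{ass}, Algorithm~\ref{alg:main} has
\[
\E[R(T)+C(T)]=O\big(\sqrt{KT}\,\log^4T\big).
\]
If $\Delta\ge(K/T)^{1/4}$, it also has $\E[R(T)+C(T)]=O(K\Delta^{-2}\log T)$.
\end{theorem}

\begin{proof}
Let $H=5\log T$. By Fact~\ref{fact:hoeffding}, with probability $1-O(1/T)$, for all $i$ and $q$ the first $q$ reports of arm $i$ after stopping sum to within $\sqrt{Hq}$ of $q\mu_i$. We work on this event and that of Lemma~\ref{lem:main}. A round costs at most $2$, so the complement contributes $O(1)$.

\emph{Unpaid play.} Let $n_i,m_i$ be the values at the moment of stopping. After $q$ more pulls, the rating of $i$ is
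\[
\mu_i+\frac{n_i(m_i-\mu_i)+\xi}{n_i+q},\qquad|\xi|\le\sqrt{Hq}.
\]
Hence the rating of arm $1$ never falls below
\begin{equation}\label{eq:floor}
\min\{m_1,\mu_1\}-\sqrt{H/n_1}.
\end{equation}
If $B=n_1(m_1-\mu_1)>0$, it also never falls below $\mu_1-H/B$, because $\sqrt{Hq}\le B+Hq/(4B)$.

Suppose that the rating of arm $1$ stays at least $\mu_1-\beta$, and let $\Delta_j\ge2\beta>0$. Arm $j$ receives a $(q+1)$st further pull only if $q\Delta_j/2\le n_j(m_j-\mu_j)^++\sqrt{Hq}$. Since $\sqrt{Hq}\le q\Delta_j/4+H/\Delta_j$, its regret after stopping is at most
\begin{equation}\label{eq:greedy}
1+4n_j(m_j-\mu_j)^++4H/\Delta_j .
\end{equation}

\emph{The warm-up.} By (i), it lasts $O(KN_0)=O(KNL^3)$ rounds. Suppose that it stops after $t=uK$ rounds, and put $w=\sqrt{L/u}$. Then $w\le1$, so $u\ge L$. By (i), the leader is arm $1$ and $\Delta\ge0.98w$. Also $\sqrt{H/n_1}\le w/100$. If $m_1\le\mu_1$, then by \eqref{eq:floor} arm $1$ leads forever. Otherwise \eqref{eq:greedy} applies with $\beta=w/100$ and gives $O(u)$ per arm. In both cases the cost of the entire run is $O(t)$.

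If $\Delta\ge(K/T)^{1/4}$, then $4L/\Delta^2\le N_0$. The warm-up therefore cannot reach its target counts before round $\lceil4KL/\Delta^2\rceil$. At that round $w\le\Delta/2$, and (i) triggers the stop, unless the policy has already stopped or the horizon has ended. This proves the second bound.

\emph{The epochs.} If $N\eps_0<L^2$, then $KN_0>T$ and the warm-up never reaches its target counts, so we are done. Otherwise there are $O(\log T)$ epochs, and the last scheduled one has $\eps=\eps_*\in[L^2/N,2L^2/N)$. By (iii), the regret before stopping is $O(KNL^3)$, and epoch $k$ has $O(KN_k)$ rounds. By (ii) and the definition of the pool, every payment in the epoch is at most $8\rho$. Each epoch thus pays $O(KNL^2)$, and all epochs together pay $O(KNL^3)$.

\emph{After the epochs.} If \textsc{Check} stops, then $M>\mu_G+g_G+2s\ge\mu_1+2s$. So $m_1\ge\mu_1+s$ and $B\ge N_ks=NL$, and the rating of arm $1$ stays at least $\mu_1-\eps_*$. By \eqref{eq:floor}, the same is true if the last epoch ends with $m_1\ge\mu_1$, since then $\sqrt{H/n_1}\le\eps_*$. In both cases $n_j(m_j-\mu_j)\le n_j(\Delta_j+7\Gamma)=O(NL^3)$. By \eqref{eq:greedy} with $\beta=\eps_*$, the remaining regret is at most $2\eps_*T+O(KNL^3)$.

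Finally, suppose that the last epoch ends with $m_1<\mu_1$. By \eqref{eq:floor}, the rating of arm $1$ stays at least $M-s-\eps_*>M-4\rho$, where $M$ is the top rating at the stop. By (iv), only arms with $\Delta_j<\Gamma=64L^3\eps_*$ are pulled again. The remaining regret is $O(TL^5/N)$.

The total is $O(KNL^3+TL^5/N)=O(L^4\sqrt{KT})$.
\end{proof}

\subsection{Discussion of Results}

The model contains the case $f_t=0$, where every policy has worst-case regret $\Omega(\sqrt{KT})$ \cite{auer}. Theorem~\ref{thm:main} therefore determines the minimax sum of regret and compensation up to a factor of $\log^4T$. On fixed instances, order $\log T$ cannot be improved in general, either for regret \cite{lai} or for the compensation of policies with subpolynomial regret \cite{wang}.

The two theorems address both questions of \cite{liu}. First, for bounded drift, the sign, shape and time variation of $f_t$ do not change the attainable rates in $T$, apart from logarithmic factors in the worst case. Second, a policy can save compensation by causing drift on purpose. Take $f(x)=-\min\{2x,1/2\}$ and rewards $1/2$ and $3/4$ in unknown order. By the proof of Theorem~\ref{thm:lower}, a minimal-payment policy with sublinear regret must pay $\Omega(T)$. Algorithm~\ref{alg:main} pays $O(\log T)$. This saving is relative to minimal payments under the same drift, not to the drift-free problem.

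It is essential that $f_t$ be fixed before the arm is drawn. Otherwise, in the construction for $l>1$, the adversary applies the drift only when $A'$ is pulled. The two instances are then indistinguishable whatever the payments, and regret is linear. The adversary can predict the arm of a deterministic policy, so randomization is necessary as well.

\section{Conclusion}

Paid exploration remains nearly minimax optimal under any bounded additive drift that is a function of the payment and leaves unpaid reports honest. To achieve this, the principal must randomize and must overpay. Our results are theoretical, and we have not optimized the constant $C_0$, which is large. It remains open whether the factor $\log^4T$ can be removed, and whether the factor $K/\Delta^2$ can be replaced by the drift-free $\sum_{i\ne1}1/\Delta_i$.

\section*{Supplementary Material}

This section proves Lemma~\ref{lem:main}. We write $\E_t$ for expectation given the earlier rounds and $f_t$. The payment of Algorithm~\ref{alg:main} is determined before the arm is drawn, so $c_t=f_t(x_t)$ is a constant under $\E_t$.

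\begin{fact}[Hoeffding \cite{hoeffding}]\label{fact:hoeffding}
A sum of $q$ independent variables in $[0,1]$ differs from its mean by more than $\sqrt{Hq}$ with probability at most $2e^{-2H}$.
\end{fact}

\begin{fact}[cf.\ Freedman \cite{freedman}]\label{fact:freedman}
Let $\theta>0$, let $X_t$ be adapted with $|\theta X_t|\le1$, and let $I$ be a fixed interval of rounds. With probability at least $1-2e^{-H}$,
\[
\Big|\sum_{t\in I}(X_t-\E_tX_t)\Big|\le\theta\sum_{t\in I}\E_tX_t^2+H/\theta .
\]
\end{fact}

Fact~\ref{fact:freedman} follows from Markov's inequality and the bound $e^v\le1+v+v^2$ for $|v|\le1$. We use $H=5\log T$ and take a union bound over all arms and all intervals. The estimates below then also hold for random intervals, and they fail with total probability $O(1/T)$.

\subsection*{Concentration}

In the warm-up, apply Fact~\ref{fact:freedman} to $\mathbb I(I_t=i)$ and $y_t\mathbb I(I_t=i)$ with $\theta=\sqrt{H/u}$. The count of $i$ is within $2\sqrt{Hu}$ of $u$. The sum of its reports is within $2\sqrt{Hu}$ of $u(\mu_i+\bar c)$, where $\bar c$ is the average of the $c_t$ so far. So $|m_i-\mu_i-\bar c|\le8\sqrt{H/u}$. This gives Lemma~\ref{lem:main}(i) for large $C_0$.

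From now on we consider only rounds that belong to an epoch and precede the stop. Put $\eta=H/\lambda$. Since $N\eps\ge L^2$, we have $N\ge L^5$ and $\eta\le\eps/(100L)$. An arm has at least $N_k$ pulls when its $g_i$ is set in epoch $k$. Hence we always have
\begin{equation}\label{eq:basic}
n_i\ge\max\{N_0,N/g_i\},\qquad|\delta_t|\le\gamma_t\le1/N_0\le\eta,\qquad\tau_t\le1/N_0 .
\end{equation}
Over any set of pulls of arm $i$, the increase in $\log n_i$ lies between $\sum\gamma_t$ and $\sum\gamma_t+1/N_0$.

For an interval $I$, let $\tau(I)=\sum_{t\in I}\tau_t$. Let $\tau^i(I)$ be the part of this sum from rounds in which $i$ is in the pool. In such a round, a joint step on $i$ has probability $(n_i+1)\tau_t$. Fact~\ref{fact:freedman} with $\theta=N_0/L^2$ gives
\begin{equation}\label{eq:clock}
\Big|\sum_{\text{joint steps on }i\text{ in }I}\gamma_t-\tau^i(I)\Big|\le\frac{1+\tau^i(I)}{L^2}.
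\end{equation}

Call presses, holds and probes \emph{solo steps}. Only the leader receives them. Let $J_i(I)$ and $W_i(I)$ be the sums of $\delta_t$ over the joint steps and the solo steps on $i$ in $I$, respectively. Suppose that $I$ lies in one epoch and that $i$ is in the pool throughout $I$. Fact~\ref{fact:freedman} with $\theta=\lambda$, together with $\lambda/n_i\le g_i/100$, gives
\begin{equation}\label{eq:joint}
\Big|J_i(I)-\sum_{t\in I}\tau_t\big(\mu_i+c_t-m_i(t)\big)\Big|\le\frac{g_i\tau(I)}{100}+\eta .
\end{equation}
The same bound holds for the sum of $\gamma_ty_t$ over these joint steps, with the term $m_i(t)$ omitted. For a sum over the holds of arm $i$ in $I$, or over its probes in $I$, we likewise have
\begin{equation}\label{eq:unpaid}
\Big|\sum\gamma_t(y_t-\mu_i)\Big|\le\lambda\sum\gamma_t^2+\eta .
\end{equation}
By Fact~\ref{fact:hoeffding}, we may also assume $|\nu_j-\mu_j|\le d_j$ whenever $q_j\ge1$.

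\begin{lemma}\label{lem:gaps}
In every epoch, arm $1$ is active and all arms satisfy $\Delta_i\le g_i\le\max\{\eps,4\Delta_i\}$.
\end{lemma}

\begin{proof}
Suppose that the estimates used at the start of epoch $k$ satisfy $|\hat\Delta_i-\Delta_i|\le\eps_k/4$. Then arm $1$ stays active. Any arm that stays active has $\Delta_i\le3\eps_k/4$. A deactivated arm has $\hat\Delta_i>\eps_k/2$, so $\Delta_i\le2\hat\Delta_i=g_i\le4\Delta_i$, and its $g_i$ never changes again.

For $k=0$, the required accuracy follows from Lemma~\ref{lem:main}(i), as $\sqrt{L/u}\le\eps_0$ at the end of the warm-up. A completed comparison phase of epoch $k$ has $\tau\ge1/L$. By the variant of \eqref{eq:joint}, each $Y_i/\tau$ is within $\eps_k/50$ of $\mu_i+\sum_t\tau_tc_t/\tau$. Since arm $1$ is active, the new estimates have error at most $\eps_k/25\le\eps_{k+1}/4$. The lemma follows by induction.
\end{proof}

The drift cancels when we subtract two instances of \eqref{eq:joint}. Let $I$ lie in one epoch, let $i$ be active, let $j$ be in the pool throughout $I$, and put $D=m_j-m_i$. By Lemma~\ref{lem:gaps}, the change of $D$ over $I$ equals
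\begin{equation}\label{eq:pair}
\sum_{t\in I}\tau_t\big(\Delta_i-\Delta_j-D(t)\big)+W_j(I)-W_i(I)+\xi,\qquad|\xi|\le(0.04\Delta_j+0.02\eps)\tau(I)+2\eta .
\end{equation}

\subsection*{Balancing joint steps against presses}

\begin{lemma}\label{lem:balance}
Except on a further event of probability $O(1/T)$, every interval $I$ in a growth phase and every arm $j$ satisfy
\begin{align}
J_a(I)&\ge-2\rho\sum_{\text{joint steps on }a\text{ in }I}\gamma_t-\eta,\label{eq:lift}\\
\sum_{\text{presses of }j\text{ in }I}(\delta_t+\rho\gamma_t)&\le\eta .\label{eq:press}
\end{align}
\end{lemma}

\begin{proof}
Whether the conclusion of Lemma~\ref{lem:gaps} holds for an epoch is determined at its start. Consider an epoch in which it does, and let $\Phi=U+\sum_jV_j$. Only calls to \textsc{Draw} change $\Phi$. Since $\rho\le1/2$, the exponents in the updates are at most $2\lambda\gamma_t\le1$ in absolute value. By $e^v\le1+v+v^2$ and \eqref{eq:basic}, the expected increase of $\Phi$ in such a round is at most
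\[
1+\frac{\lambda UV_G}{Z}\Big[-(\mu_a+c_t-m_a+2\rho)+(\mu_G+c_t-M+\rho)+0.04(g_a+g_G)\Big].
\]
The unknown $c_t$ cancels. As $m_a\le M$, the bracket is at most
\[
\Delta_a-\Delta_G-\rho+0.04(2\eps+4\Delta_G)\le1.08\eps-\rho<0 .
\]
So $\Phi$ plus the number of rounds left is a nonnegative supermartingale during the phase, and it starts at no more than $3T$. By the maximal inequality, it exceeds $e^H=T^5$ with probability at most $3T^{-4}$. Take a union bound over the epochs.

The weights are always at least $1$. At the end of $I$, each weight is therefore at least the product of its exponential factors from $I$. Taking logarithms gives \eqref{eq:lift} and \eqref{eq:press}.
\end{proof}

\subsection*{Control of the ratings}

The rest of the argument is deterministic, given the estimates above. Call a round \emph{regular} if at its start:
\begin{enumerate}
\item[(R1)] every active arm has $m_i\ge M-s$;
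\item[(R2)] every arm outside the pool has $m_j<M-s$;
\item[(R3)] $g_G<2\Gamma$.
\end{enumerate}
We will show by induction that all rounds are regular. \textbf{In Lemmas~\ref{lem:solo}--\ref{lem:spread}, we fix a round $t$, assume that all rounds of the epochs up to $t$ are regular, and consider only these rounds.} The conclusions include the state just after round $t$.

\begin{lemma}\label{lem:solo}
Let $I$ be an interval in one epoch and $j$ an arm.
\begin{enumerate}
\item[(a)] $\tau(I)\le\log2+2/L\le3/4$.
\item[(b)] The probes in $I$ change $m_j$ by at most $\eps$ in absolute value, and raise $\log n_j$ by $O(1/L)$.
\item[(c)] $W_j(I)\le3\eps$. If $I$ lies in the growth phase and $j$ is light in its last round, then $W_j(I)\ge-4s$.
\item[(d)] The presses in $I$ made while $j$ is not light raise $\log n_j$ by $O(1/L)$. If $I$ lies in the growth phase, then $W_j(I)\ge-11s$.
\end{enumerate}
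\end{lemma}

\begin{proof}
(a) The comparison phase contributes at most $1/L+1/N_0$. Some arm is light in the last round of the growth phase under consideration. It was in the pool throughout that phase, and its count went from at least $N_k$ to at most $2N_k+1$. By \eqref{eq:clock}, the phase contributes at most $\log2+3/L^2$.

(b) If $j$ is probed, then $g_j<2\Gamma$ by (R3), so $\gamma_t\le2\Gamma/N$. At a probe with $q_j\ge1$, the rules of \textsc{Check} give
\[
\nu_j-d_j+3\Gamma<m_j\le\nu_j+d_j+g_j+2s .
\]
Hence $d_j>\Gamma/4$, that is, $q_j<16L/\Gamma^2$. Also $|m_j-\mu_j|\le2d_j+3\Gamma$. Each probe raises $q_j$, and $\Gamma\le64$. So the epoch has $O(L/\Gamma^2)$ probes of $j$, and the sum of $|m_j-\mu_j|$ over them is $O(L/\Gamma)$. By \eqref{eq:unpaid}, those in $I$ change $m_j$ by $O(L/N)=O(\eps/L)$, which is at most $\eps$. They raise $\log n_j$ by $O(L/(\Gamma N))=O(1/L)$.

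(c) While $j$ is light, it is held only when $z_j<\eps$ and pressed only when $z_j\ge\eps$. So the truncation of $z_j$ at zero occurs only at holds. After a hold $z_j\le\eps+\eta$, and by \eqref{eq:press} the presses that follow add at most $\eta$. Thus $0\le z_j\le\eps+2\eta$.

Let $Q\ge0$ be the total amount that truncation adds to $z_j$ in the phase. Over any interval, the holds and presses made while $j$ is light change $m_j$ by an amount in $[-\eps-2\eta-Q,\ \eps+2\eta]$. Its other presses add at most $\eta$, and its probes at most $\eps$. This gives $W_j(I)\le3\eps$.

To bound $Q$, split the holds of $j$ into runs separated by its presses. At a hold, \textsc{Check} did nothing and $g_j=\eps$, so $q_j\ge1$ and $m_j-\mu_j\le2d_j+3s$. By \eqref{eq:unpaid}, the sum of $-\delta_t$ over any initial part of a run is at most
\[
\eta+\sum_{\text{run}}\big(\gamma_t(2d_j+3s)+\lambda\gamma_t^2\big).
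\]
The truncation in a run is the amount, if any, by which the largest such sum exceeds the starting value of $z_j$. Every run but the first starts with $z_j\ge\eps-\eta\ge\eta$. There are at most $N_k+1$ holds of $j$ in the phase, with distinct values of $q_j$ and with $\gamma_t\le1/(N_k+1)$. Therefore
\[
Q\le\eta+4\sqrt{L/N_k}+3s+\lambda/N_k\le3s+\eps ,
\]
where we used $L/N_k\le\eps^2/L$. Together with (b), this gives $W_j(I)\ge-3s-4\eps\ge-4s$.

(d) Suppose that $j$ is pressed in $I$ while not light, and let $I'$ run from the first such press to the last. Arm $j$ leads in the last round of $I'$, so it is then in the pool by (R2). As the pool only shrinks, $j$ is in the pool throughout $I'$. Let $b$ be an arm that is light in the last round of $I'$, and put $D=m_j-m_b$. Then $0\le D\le s$ at the start of $I'$, and $D\ge-\eta$ at its end.

We first claim that $D\ge-0.8\Delta_j-4\eps$ throughout $I'$. A maximal stretch of rounds that start with $D<0$ begins with $D\ge-\eta$. It contains no solo step on $j$. By \eqref{eq:pair}, (a) and the bound $W_b\le3\eps$, any initial part of the stretch lowers $D$ by at most $\frac34(1.04\Delta_j+0.02\eps)+3\eps+2\eta$. This proves the claim.

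Now apply \eqref{eq:pair} to all of $I'$. By the claim and $\Delta_b\le\eps$, the sum and the term $\xi$ together contribute at most $4\eps$. Hence
\[
W_j(I')\ge-s-\eta-4\eps+W_b(I')\ge-5s-5\eps .
\]
There are no holds of $j$ in $I'$. After removing the probes, we see that the presses in question have $\sum\delta_t\ge-6s$. By \eqref{eq:press}, they have $\sum\gamma_t\le(6s+\eta)/\rho\le7/L$. This proves the first statement.

For the second, split $I$ into the part where $j$ is light and the part where it is not. Then $W_j(I)\ge-4s-6s-\eps\ge-11s$.
\end{proof}

Call an arm \emph{far} in an epoch if $g_j\ge\Gamma$. A far arm is inactive and stays far. No arm is far in epoch $0$, where $\Gamma=64$. An arm that was active in epoch $k-1$ has $g_j\le4\eps_{k-1}$ in epoch $k$, so it is not far there. Consequently, the arms with $g_j\ge2\Gamma$ are exactly those that were already far in the preceding epoch.

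\begin{lemma}\label{lem:counts}
An arm that is not far in epoch $k$ has $n_j\le6N_k$ throughout that epoch.
\end{lemma}

\begin{proof}
While an arm is not light, it receives no holds. By \eqref{eq:clock} and Lemma~\ref{lem:solo}(a,b,d), its count grows by a factor of at most $2e^{O(1/L)}$ during that part of an epoch. When an arm ceases to be light, its count is at most $2N_k+1$. So if $n_j\le hN_k$ at the start of epoch $k$, with $h\ge2$, then $n_j\le he^{O(1/L)}N_{k+1}$ throughout the epoch.

By Lemma~\ref{lem:main}(i), we can take $h=2$ for $k=0$. There are $O(\log T)$ epochs, so for large $C_0$ the accumulated factor keeps $h\le3$.
\end{proof}

\begin{lemma}\label{lem:level}
\begin{enumerate}
\item[(a)] Between any two times in a growth phase, $M$ falls by at most $2\rho$.
\item[(b)] A far arm is not pulled in the growth phase. It has $m_j\le M-4\rho$ from the end of the comparison phase to the end of the epoch.
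\item[(c)] An arm with $g_j\ge2\Gamma$ has $m_j\le M-4\rho$ throughout the epoch.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:lift}, \eqref{eq:clock} and Lemma~\ref{lem:solo}(a,d), the rating $m_a$ falls by at most $1.6\rho+\eta+11s$. At the earlier time $m_a\ge M-s$, and at the later time $M\ge m_a$. Since $\rho=Ls$, the claim follows.

(b) Let $j$ be far, so that $\Delta_j\ge\Gamma/4=16L\rho$. Consider $D=m_j-m_1$ in the comparison phase, and let $D_0\le s$ be its initial value. Whenever $D>-7\rho$, arm $j$ is in the pool by (R1). The only solo steps in this phase are probes. By \eqref{eq:pair} and Lemma~\ref{lem:solo}(b), over a stretch $I$ of rounds that start with $D>-7\rho$, the change of $D$ is at most $-\Delta_j\tau(I)/2+3\eps$. So at any time in the phase, with $\tau$ the sum of the $\tau_t$ in the phase so far,
\begin{equation}\label{eq:park}
D\le\max\{D_0-8L\rho\tau,\ -7\rho+\eta\}+3\eps .
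\end{equation}
At the end of the phase $\tau\ge1/L$, and hence $m_j\le M-6\rho$. Thus $j$ is outside the pool for the whole growth phase. By (R2) it is never the leader there, so it is not pulled. Now apply (a).

(c) Such an arm was far in the preceding epoch, in which $\rho$ was twice as large. By (b), it starts the present epoch with $m_j\le M-8\rho$. So $D_0\le-7\rho$, and \eqref{eq:park} gives $D\le-6\rho$ throughout the comparison phase. Part (b) covers the growth phase.
\end{proof}

\begin{lemma}\label{lem:spread}
If round $t$ lies in epoch $k$, then just after it every arm $i$ that is active in epoch $k$ has $m_i\ge M-s/2$.
\end{lemma}

\begin{proof}
Fix an arm $j$, put $D=m_j-m_i$, and suppose that $D(t+1)>0$. Let $t_0$ be the earliest round after the warm-up such that $D(t_0),\dots,D(t+1)$ are all positive. Then $D(t_0)\le\eta$, unless $t_0$ is the first round of epoch $0$, in which case $D(t_0)\le\eps_0/2$. We may assume $t_0\le t$.

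In rounds $t_0,\dots,t$, arm $i$ is not the leader, so it receives only joint steps. Arm $j$ is rated above an active arm, so it is in the pool by (R1) and (R2). Define
\[
e_v=D(v+1)-(1-\tau_v)D(v),\qquad\pi_v=\prod_{v<v'\le t}(1-\tau_{v'}).
\]
Then
\begin{equation}\label{eq:unroll}
D(t+1)=\pi_{t_0-1}D(t_0)+\sum_{v=t_0}^t\pi_ve_v .
\end{equation}
By \eqref{eq:pair} and Lemma~\ref{lem:solo}(a,c), the sum of $e_v$ over any subinterval of $[t_0,t]$ inside epoch $k'$ is at most $4\eps_{k'}$. The weights $\pi_v$ are nonnegative and non-decreasing. By summation by parts, epoch $k'$ contributes at most $4\eps_{k'}\pi_{v(k')}$ to the sum in \eqref{eq:unroll}, where $v(k')$ is its last round in $[t_0,t]$.

Let $k'<k$ be an epoch that meets $[t_0,t]$, and let $I=(v(k'),t]$. By Lemma~\ref{lem:counts}, the count of $i$ grows during $I$ from at most $6N_{k'}$ to at least $N_k$. It does so through joint steps alone, and $\tau(I)=O(\log T)$. So \eqref{eq:clock} gives
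\[
\pi_{v(k')}\le e^{-\tau(I)}\le2\cdot\frac{6N_{k'}}{N_k}=\frac{12\eps_k}{\eps_{k'}} .
\]
The bound $\pi_{v(k')}\le12\eps_k/\eps_{k'}$ is trivial for $k'=k$. Each epoch thus contributes at most $48\eps_k$ to \eqref{eq:unroll}, and the initial term is at most $12\eps_k$. Hence $D(t+1)\le60(k+1)\eps_k\le s/2$ for large $C_0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:main}]
Part (i) was shown above. The first round of epoch $0$ is regular, since active arms have $M-m_i\le\eps_0/2$ and all $g_j\le2$. Suppose that all rounds up to $t$ are regular, and consider the start of round $t+1$, before \textsc{Check} is run.
\begin{itemize}
\item (R1) holds by Lemma~\ref{lem:spread}, even if a new epoch begins and $s$ is halved.
\item (R2) holds by definition in a comparison phase. In a growth phase, an arm outside the pool was more than $4\rho$ below $M$ when it was first excluded, and it has not been pulled since. By Lemma~\ref{lem:level}(a), it is still more than $2\rho>s$ below $M$.
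\item (R3) holds by Lemma~\ref{lem:level}(c), or by Lemma~\ref{lem:level}(b) if a new epoch begins.
\end{itemize}
So all rounds are regular, including one in which \textsc{Check} stops. Lemmas~\ref{lem:solo}--\ref{lem:spread} therefore apply to the whole run, and part (iv) is Lemma~\ref{lem:level}(b).

For (ii), only the bound $M\le\mu_1+7\Gamma$ remains. It is trivial in epoch $0$. In epoch $k\ge1$, consider the latest round played that was not a probe. It lies in epoch $k$ or $k-1$, because every completed epoch calls \textsc{Draw}. In that round \textsc{Check} did nothing, so $M\le\mu_1+6\Gamma$ at its start. That round and the later probes raise any rating by at most $\eta+\eps_{k-1}+\eps_k\le\Gamma$.

For (iii), only the counts remain. An arm that is not far has $n_j\le6N_k$ and $n_j\Delta_j\le6N_k\Gamma=O(NL^3)$. Suppose that $j$ first becomes far in epoch $k'\ge1$. Then $\Delta_j<64L^3\eps_{k'-1}$, and $n_j\le6N_{k'-1}$ at the start of that epoch. From then on, $j$ is pulled only in comparison phases. By \eqref{eq:clock} and Lemma~\ref{lem:solo}(b), each of these raises $\log n_j$ by $O(1/L)$. There are $O(\log T)$ of them, so $n_j=O(N_{k'})$ and $n_j\Delta_j=O(NL^3)$ until the policy stops.
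\end{proof}

\end{document}
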